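\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.94\textwidth}{#1}}\end{center}}

\title{Coordinate methods beyond separability:\\ an oracle speedup that is nearly optimal in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+\psi$ over $\R^n$. Here $f$ is convex, its gradient has coordinate-wise Lipschitz constants $L_i$ with sum $S$, and $\psi$ is an arbitrary proper closed convex function. A partial derivative of $f$ costs one unit and a proximal evaluation of $\psi$ costs $n$ units. Let $K=SR^2/\epsilon\ge1$, where $R$ bounds the initial distance to a solution and $\epsilon$ is the accuracy. We give a randomized method of cost $\tO(nK^{1/3})$ for $K\le n$ and $\tO(n^{5/6}K^{1/2})$ for $K>n$. For $K\le n$ this is optimal among all randomized methods, up to logarithms. We also prove that methods which access $f$ only through values and full gradients have worst-case cost $\widetilde\Omega(n\min\{K^{1/2},n\})$. Under quadratic growth with constant $\kappa\ge\max_iL_i$, the optimal cost is $n^{4/3}$ up to logarithms, against $n^{3/2}$ for full gradient methods and $n$ for separable $\psi$. All bounds count oracle calls, not arithmetic operations.
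\end{abstract}

\noindent\textbf{Keywords:} Convex optimization, nonseparable objective, coordinate descent, Gaussian smoothing, growth condition, oracle complexity.

\section{Introduction}
We consider the composite convex problem
\begin{equation}\label{eq:prob}
F^*=\min_{x\in\R^n}F(x):=f(x)+\psi(x),
\end{equation}
where $\nabla f$ is coordinate-wise Lipschitz with constants $L_1,\dots,L_n$, and $\psi$ may be nonsmooth and nonseparable. Set $S=\sum_iL_i$. The global Lipschitz constant $L$ of $\nabla f$ can be as large as $S$. For separable $\psi$, coordinate descent has rates that depend on the $L_i$ in place of $L$ \cite{Nes12,RT14,FR15,FQ20}, and this is its main theoretical advantage.

We ask how much of this advantage survives for general $\psi$. A nonseparable proximal operator returns $n$ numbers, so it should not be treated as free. We therefore measure
\begin{equation}\label{eq:cost}
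\text{cost}=\#\{\text{partial derivatives of }f\}+n\cdot\#\{\text{proximal calls to }\psi\}.
\end{equation}
Throughout, $R$ is a known bound on the distance from the starting point to a minimizer, $\epsilon$ is the accuracy in function values, and $K=SR^2/\epsilon$.

\medskip
\noindent\textit{Previous work:} The accelerated proximal gradient method \cite{BT09} has cost $\mathcal O(n\sqrt{LR^2/\epsilon})$, which is $\mathcal O(n\sqrt K)$. For quadratic $f$, Aberdam and Beck \cite{AB22} and Chorobura and Necoara \cite{CN24} run coordinate descent on smooth envelopes of $F$. The coordinate constants of the forward-backward envelope are in general of order $L$. The resulting bound in \cite{CN24} is $\mathcal O(n\sqrt{LR^2/\epsilon})$ iterations, each with a proximal call. Variance reduced coordinate methods \cite{HMR18,HKR20} allow nonquadratic $f$, but for general $\psi$ their bounds also depend on $L$. The method of \cite{FB19} has coordinate-wise stepsizes, but for a general nonseparable proximal term it needs the full gradient at each step.

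Cube-root rates are known in related settings. Unconstrained $\mu$-strongly convex quadratics can be minimized with $\tO((S/\mu)^{1/3})$ gradients \cite{Liu23}; see \cite{KOS25} for related bounds on bilinear games with an explicit composite term. These results rely on low-rank approximation of a fixed matrix. Closest to our approach are \cite{MG26,MBGM26,Log26}, which use the stability of Steiner points \cite{BKLLS20} and related selectors. In particular, \cite{MBGM26,Log26} obtain error $\tO(1/N^3)$ after $N$ queries for Euclidean-smooth minimization over the $\ell_1$ ball.

\medskip
\noindent\textit{Contributions.} Our results, summarized in Table~\ref{tab}, are the following.

(i) For every convex coordinate-smooth $f$ and every proper closed convex $\psi$, we give a randomized method that uses $\tO(\Phi(K))$ proximal calls and, in expectation, $\tO(n\Phi(K))$ partial derivatives (Theorem~\ref{th:convex}), where
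\[
\Phi(K)=K^{1/2}/\min\{K,n\}^{1/6}.
\]
Restarts extend the result to objectives with $q$-growth (Corollary~\ref{cor:growth}).

(ii) Every randomized method needs $\Omega(\min\{K^{1/3},n\})$ proximal calls (Theorem~\ref{th:lowprox}). Hence (i) is optimal for the cost \eqref{eq:cost}, up to logarithms, when $K\le n$.

(iii) Every randomized method based on values and full gradients of $f$ needs $\widetilde\Omega(\min\{K^{1/2},n\})$ gradients (Theorem~\ref{th:lowgrad}). Thus, for $K\le n^2$, partial derivatives improve the worst-case cost over all such methods by a factor $\min\{K,n\}^{1/6}$, up to logarithms.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & $K\le n$ & $n<K\le n^2$ & $2$-growth, $L_i\le\kappa$\\\hline
\multicolumn{4}{|c|}{Separable $\psi$, equal $L_i$, scalar proximal steps of unit cost}\\\hline
Known upper bound & $n$ & $n^{1/2}K^{1/2}$ & $n$\\\hline
\multicolumn{4}{|c|}{General $\psi$, full gradients}\\\hline
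Optimal cost & $nK^{1/2}$ & $nK^{1/2}$ & $n^{3/2}$\\\hline
\multicolumn{4}{|c|}{General $\psi$, partial derivatives}\\\hline
Upper bound & $nK^{1/3}$ & $n^{5/6}K^{1/2}$ & $n^{4/3}$\\\hline
Lower bound & $nK^{1/3}$ & $nK^{1/3}$ & $n^{4/3}$\\\hline
\end{tabular}
\caption{Worst-case cost, up to logarithmic factors; $\kappa$ is the growth constant.}\label{tab}
\end{table}

The use of a Gaussian average as a potential is taken from the Steiner point literature. Applied to the dual of \eqref{eq:prob}, it already suggests the exponent $1/3$ for the number of proximal calls. The difficulty is to spend only $\tO(n)$ partial derivatives per call. A Steiner point is an average of solutions of many convex programs, and here each program would involve the unknown function $f$. We replace these programs by an explicit update. We then estimate the remaining average with a different random point for each partial derivative, and remove the sampling noise by coordinate descent.

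Several other ingredients are borrowed. The cuts are those of projective splitting \cite{ES08}, and the update is a form of space dilation \cite{Shor85}. The estimator combines a binary tree, as in \cite{DNPR10}, with convex denoising, as in \cite{CJ13}. The two lower bounds build on ideas from \cite{BHSW20} and \cite{GN15}, respectively.

\medskip
\noindent\textit{Content.} Section~\ref{sec:model} introduces a smoothed cutting plane model. Section~\ref{sec:cd} turns it into a coordinate method and treats the strongly convex, convex and $q$-growth cases. Section~\ref{sec:low} proves the lower bounds.

\subsection{Preliminaries}
Norms are Euclidean unless indicated. We write $t_\pm=\max\{\pm t,0\}$,
\[
D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y},
\]
and $\prox_{\gamma\psi}(x)=\arg\min_u\{\psi(u)+\|u-x\|^2/(2\gamma)\}$. The following is assumed throughout.

\begin{assumption}\label{ass}
The function $f:\R^n\to\R$ is convex and differentiable, and $|\partial_if(x+te_i)-\partial_if(x)|\le L_i|t|$ for all $x,t,i$, with known $L_i>0$. The function $\psi$ is proper, closed and convex. The set $X^*$ of minimizers of \eqref{eq:prob} is nonempty.
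\end{assumption}

A method may request $\partial_if(x)$ or $\prox_{\gamma\psi}(x)$ for any $x\in\R^n$, $i$ and $\gamma>0$. By \cite[Lemma 2]{Nes12}, $\nabla f$ is $S$-Lipschitz, so
\begin{equation}\label{eq:smooth}
\frac1{2S}\|\nabla f(x)-\nabla f(y)\|^2\le D_f(x,y)\le\frac S2\|x-y\|^2.
\end{equation}
The forward-backward map $\mathcal B(x)=\prox_{\psi/S}(x-\nabla f(x)/S)$ satisfies \cite{BT09}
\begin{equation}\label{eq:fb}
F(\mathcal B(x))\le F(u)+\tfrac S2\|x-u\|^2\qquad\forall x,u.
\end{equation}
If $\zeta$ has independent centered coordinates, then adding them one at a time gives
\begin{equation}\label{eq:indep}
\E f(x+\zeta)\le f(x)+\tfrac12\textstyle\sum_iL_i\,\E\zeta_i^2.
\end{equation}
If $v\sim\mathcal N(0,\sigma^2I)$ and $\|M\|\le1$, then $v$ has the law of $Mv$ plus an independent centered Gaussian vector. Jensen's inequality and \eqref{eq:indep} yield
\begin{equation}\label{eq:gauss}
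f(x)\le\E f(x+Mv)\le f(x)+\tfrac12S\sigma^2.
\end{equation}
The next lemma says that a slight contraction of a Gaussian pays for the second-order effect of a shift.

\begin{lemma}\label{lem:1d}
Let $s\sim\mathcal N(0,1)$, $\omega\ge2$ and $0\le\tau\le1/(4\omega)$. Let $\varphi:\R\to\R$ be convex, and suppose the measure $\varphi''$ gives mass at most $\Gamma$ to every interval of length one. Then
\[
\E\varphi\big(\tau+(1-2\tau^2)s\big)\le\E\varphi(s)+\tau\E\varphi'(s)+\tau^2\Gamma e^{-\omega^2/4}.
\]
\end{lemma}
\noindent The proof is in the appendix.

\section{A smoothed cutting plane model}\label{sec:model}
Until the end of Section~\ref{sec:sc}, $\psi$ is $\mu$-strongly convex with a known $0<\mu\le S$. Let $x^*$ be the minimizer and put $k=(S/\mu)^{1/3}\ge1$. We translate the starting point to the origin, multiply $F$ by $k^2/S$, and move the linear term $\ip{\nabla f(0)}{x}$ from $f$ to $\psi$. This takes $n$ partial derivatives, and each new oracle call is simulated by one old call. So we may assume
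\[
S=k^2,\qquad\mu=1/k,\qquad\nabla f(0)=0,\qquad\|x^*\|\le R.
\]
Let $y^*=\nabla f(x^*)$, so that $-y^*\in\partial\psi(x^*)$. The pair $z^*=(x^*,y^*)$ lies in the ball $\mathcal Z\subset\R^{2n}$ with center $0$ and diameter $D=4k^2R$. We measure progress by the convex function
\[
\cE(x,w)=\tfrac\mu2\|x-x^*\|^2+D_f(w,x^*),
\]
which satisfies $\cE(0,0)\le k^2R^2$.

The method works in stages. A stage receives a level $0<\Delta\le k^2R^2$ and a pair with
\begin{equation}\label{eq:input}
\cE(x_0,w_0)\le2\Delta,\qquad\|w_0\|\le2D,
\end{equation}
and it looks for a pair with $\cE\le\Delta$. Fix $\omega\ge C_0\ln(D/\sqrt\Delta)$, where $C_0$ is a sufficiently large absolute constant. Then
\begin{equation}\label{eq:omega}
\omega\ge C_0,\qquad 4k\le D/\sqrt\Delta\le e^{\omega/C_0}.
\end{equation}
The parameters of the stage are
\begin{equation}\label{eq:par}
\sigma=\frac{\sqrt\Delta}{k\omega^4},\qquad\theta_0=\frac1{4k\omega^5},\qquad N=2^J\in[k\omega^6,2k\omega^6),
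\end{equation}
with $J$ an integer. Thus $S\sigma^2=\Delta/\omega^8$, $\omega/4\le N\theta_0\le\omega/2$ and $J+1\le\omega$. From now on $v\sim\mathcal N(0,\sigma^2I)$.

\subsection{Primal-dual cuts}
For $c\in\R^n$, let $\mathrm{CD}(c)$ be a point $w$ with
\begin{equation}\label{eq:cd}
\|w+\nabla f(w)-c\|^2\le S\sigma^2.
\end{equation}
We find it by random coordinate descent on $f(w)+\frac12\|w-c\|^2$. We start at $0$, use probabilities proportional to $L_i+1$, and test \eqref{eq:cd} after every $n$ steps. The initial gap is at most $\|c\|^2/2$, and its expectation contracts by the factor $1-1/(n+S)$ per step \cite[Theorem 2]{Nes12}. Hence the expected number of partial derivatives is
\begin{equation}\label{eq:cdcost}
\mathcal O\big((n+S)\ln(2+S+\|c\|/\sigma)\big).
\end{equation}

\begin{lemma}\label{lem:cut}
Given $\hat c\in\R^{2n}$, one proximal call and one call $\mathrm{CD}(c)$ with $\|c\|\le D$ produce points $x^+,w$ with $\|w\|\le2D$ and an affine function $\ell$ on $\R^{2n}$, with gradient $h$, such that
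\[
\cE(x^+,w)\le\ell(z^*)\le\Lambda:=D\|h\|+\Delta,\qquad\ell(\hat c)\le-\frac{\|h\|^2}{32}+\frac\Delta8.
\]
\end{lemma}
\begin{proof}
Let $\bar c=(\bar x,\bar y)$ be the projection of $\hat c$ onto $\mathcal Z$. Compute
\[
x^+=\prox_\psi(\bar x-\bar y),\qquad p=\bar x-\bar y-x^+\in\partial\psi(x^+),\qquad w=\mathrm{CD}(\bar x+\bar y).
\]
Put $r=w+\nabla f(w)-\bar x-\bar y$, so that $\|r\|^2\le\Delta/8$. Since $w=\prox_f(\bar x+\bar y+r)$ and $\prox_f(0)=0$, we have $\|w\|\le2D$. The function
\[
\ell_0(x,y)=\ip{p+y}{x^+-x}+\ip{\nabla f(w)-y}{w-x}
\]
is affine, because the terms $\ip yx$ cancel. Strong convexity of $\psi$ and convexity of $f$ give $\ell_0(z^*)\ge\cE(x^+,w)$.

Write $u_1=x^+-\bar x$ and $u_2=w-\bar x$. The gradient of $\ell_0$ is $h_0=(u_1+u_2-r,\,u_1-u_2)$, so $\|h_0\|^2\le4\|u_1\|^2+4\|u_2\|^2+2\|r\|^2$. Therefore
\[
\ell_0(\bar c)=-\|u_1\|^2-\|u_2\|^2+\ip r{u_2}\le-\tfrac18\|h_0\|^2+\|r\|^2.
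\]
Let $d=\bar c-\hat c$ and $\ell(z)=\ell_0(z)+8\ip d{z-\bar c}$, so that $h=h_0+8d$. The projection inequality gives $\ell(z^*)\ge\ell_0(z^*)$. Also $\ell(z^*)=\ell_0(\bar c)+\ip h{z^*-\bar c}\le\Lambda$. Finally,
\[
\ell(\hat c)=\ell_0(\bar c)-\ip{h_0}d-8\|d\|^2\le-\frac{\|h_0\|^2+\|8d\|^2}{16}+\|r\|^2\le-\frac{\|h\|^2}{32}+\frac\Delta8.\qedhere
\]
\end{proof}

\subsection{Gaussian smoothing of the model}
We combine cuts with weights that depend on the Gaussian perturbation.

\begin{definition}
A \emph{state} $\pi$ is a list of at most $N$ cuts from Lemma~\ref{lem:cut}, written as
\[
\ell_j(x,y)=\beta_j+\ip{b_j}{x-x_0}+\ip{a_j}y,\qquad j=1,2,\dots,
\]
with their points $(x_j,w_j)$ and bounds $\Lambda_j$, together with affine weights $\alpha_j:\R^n\to\R$. Put
\[
Q(v)=w_0+v+\sum_j\alpha_j(v)a_j,\qquad P(v)=\sum_j\alpha_j(v)b_j,
\]
and let $M$ and $H$ be the linear parts of $Q$ and $P$. We require
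\begin{equation}\label{eq:adm}
\|M\|\le1,\qquad\sigma\Lambda_j\|\nabla\alpha_j\|\le\theta_0D\sqrt\Delta\quad\forall j.
\end{equation}
\end{definition}

The model of a state is the convex function
\[
V(v)=f(Q(v))-f(w_0)+\frac{\|P(v)\|^2}{2\mu}+\sum_j\big[(\beta_j-\Delta)\alpha_j(v)+\Lambda_j\alpha_j(v)_-\big].
\]
Its potential is $W(\pi)=\E V(v)$, and its center is
\[
c(\pi)=\big(x_0+P(0)/\mu,\ \E\nabla V(v)\big).
\]
With $G(\pi)=\E\nabla f(Q(v))$ we have
\begin{equation}\label{eq:center}
\E\nabla V(v)=M^TG(\pi)+\frac{H^TP(0)}\mu+\sum_j\big(\beta_j-\Delta-\Lambda_j\Prb[\alpha_j(v)<0]\big)\nabla\alpha_j.
\end{equation}
Only $G(\pi)$ requires oracle calls. The empty state $\pi_0$ has $W(\pi_0)\le S\sigma^2/2$ by \eqref{eq:gauss}. A sufficiently negative potential completes the stage.

\begin{lemma}\label{lem:cert}
Let \eqref{eq:input} hold and $W(\pi)<-2\Delta$. Then the average $(x,w)$ of the pairs $(x_j,w_j)$, with weights proportional to $\E[\alpha_j(v)_+]$, satisfies $\cE(x,w)\le\Delta$.
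\end{lemma}
\begin{proof}
We have $f(Q)-f(w_0)\ge\ip{y^*}{Q-w_0}-D_f(w_0,x^*)$ and $\|P\|^2/(2\mu)\ge\ip P{x^*-x_0}-\frac\mu2\|x^*-x_0\|^2$. Using $\cE(x_j,w_j)\le\ell_j(z^*)\le\Lambda_j$, we get
\begin{align*}
V(v)&\ge\ip{y^*}v-\cE(x_0,w_0)+\sum_j\big[\alpha_j(v)(\ell_j(z^*)-\Delta)+\Lambda_j\alpha_j(v)_-\big]\\
&\ge\ip{y^*}v-2\Delta+\sum_j\alpha_j(v)_+\big(\cE(x_j,w_j)-\Delta\big).
\end{align*}
Taking expectations gives $\sum_j\E[\alpha_j(v)_+](\cE(x_j,w_j)-\Delta)<0$. The claim follows from the convexity of $\cE$.
\end{proof}

\subsection{Adding a cut}
The following update lowers the potential without minimizing the model.

\algbox{\textbf{Algorithm 1} $\mathrm{Step}(\pi,\hat G)$:
\begin{enumerate}
\item Compute $\hat c$ as $c(\pi)$, with $\hat G$ in place of $G(\pi)$ in \eqref{eq:center}.
\item Apply Lemma~\ref{lem:cut} at $\hat c$ to get $\ell(x,y)=\beta+\ip b{x-x_0}+\ip ay$, with $h=(b,a)$.
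\item Set $\theta=\theta_0\sqrt\Delta/\max\{\sqrt\Delta,\|h\|\}$ and $A(v)=\theta-2\theta^2\ip av/\sigma^2$.
\item Replace each weight $\alpha_j(v)$ by $\alpha_j(v+A(v)a)$, and append $\ell$ with weight $A$.
\end{enumerate}}

\begin{lemma}\label{lem:step}
If $\pi$ has fewer than $N$ cuts, then $\pi'=\mathrm{Step}(\pi,\hat G)$ is a state, and
\[
W(\pi')\le W(\pi)-\frac{\theta_0\Delta}{128}+16\theta_0\|\hat G-G(\pi)\|^2.
\]
\end{lemma}
\begin{proof}
Let $\tau=\theta\|a\|/\sigma\le1/(4\omega)$ and $v'=v+A(v)a$. The linear part of $v\mapsto v'$ is $I-2\theta^2aa^T/\sigma^2$, which has norm at most one. The new map $Q$ is $v\mapsto Q(v')$. So \eqref{eq:adm} is preserved for $M$ and for the old weights. For the new weight,
\[
\sigma\Lambda\|\nabla A\|=2\tau\theta\Lambda\le2\tau\theta_0(D\sqrt\Delta+\Delta)\le\theta_0D\sqrt\Delta.
\]
Write $V=V_1+\|P\|^2/(2\mu)$. The new model is
\[
V_1(v')+\frac{\|P(v')+A(v)b\|^2}{2\mu}+(\beta-\Delta)A(v)+\Lambda A(v)_-.
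\]
The third term has mean $\theta(\beta-\Delta)$. We bound the other three.

For the first term we may assume $a\ne0$. Write $v=v_\perp+\sigma sa/\|a\|$ with $v_\perp\perp a$. Passing from $v$ to $v'$ replaces $s$ by $\tau+(1-2\tau^2)s$. For fixed $v_\perp$, condition \eqref{eq:adm} lets us apply Lemma~\ref{lem:1d} to $s\mapsto V_1(v)$ with
\[
\Gamma=S\sigma^2+N\theta_0D\sqrt\Delta\le\omega D\sqrt\Delta.
\]
Moreover $\tau^2\le\theta\|h\|^2\theta_0/\sigma^2=\theta\|h\|^2k\omega^3/(4\Delta)$. By \eqref{eq:omega}, for $C_0$ large,
\[
\E V_1(v')\le\E V_1(v)+\theta\ip{\E\nabla V_1(v)}a+\theta\|h\|^2/512.
\]

For the second term put $d=Ha+b$, so that $P(v')+A(v)b=P(v)+A(v)d$. Since $\E[A(v)v]=-2\theta^2a$ and $\E A(v)^2\le2\theta^2$,
\begin{align*}
\E\|P+Ad\|^2-\E\|P\|^2&\le2\theta\ip{P(0)}d-4\theta^2\ip{d-b}d+2\theta^2\|d\|^2\\
&\le2\theta\ip{P(0)}d+2\theta^2\|b\|^2.
\end{align*}

For the last term, $A(v)$ has the law of $\theta(1-2\tau s)$, so $\E[A(v)_-]\le\theta e^{-2\omega^2}$. Also $\Lambda\le(D/\sqrt\Delta)(\|h\|^2+\Delta)$. Hence this term has mean at most $\theta(\|h\|^2+\Delta)/512$.

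The first-order terms in these bounds add up to $\theta(\ell(c(\pi))-\Delta)$. Since $\theta/\mu\le1/(4\omega^5)\le1/256$, we obtain
\[
W(\pi')-W(\pi)\le\theta\big(\ell(c(\pi))-\Delta\big)+\theta(\|h\|^2+\Delta)/128.
\]
By \eqref{eq:center}, $\|\hat c-c(\pi)\|\le\|\hat G-G(\pi)\|$. Lemma~\ref{lem:cut} and Young's inequality then give
\[
\ell(c(\pi))\le-\|h\|^2/64+\Delta/8+16\|\hat G-G(\pi)\|^2.
\]
The result follows from $\theta\le\theta_0$ and $\theta(\|h\|^2+\Delta)\ge\theta_0\Delta$.
\end{proof}

We will also average states. Suppose the list of cuts of $\pi'$ extends that of $\pi$. For $\eta\in[0,1]$, let $\pi''=(1-\eta)\pi'+\eta\pi$ be obtained by averaging the weights, with missing weights taken as zero. This preserves \eqref{eq:adm}. The model is convex in the weights, and for $Q''=(1-\eta)Q'+\eta Q$ we have
\[
f(Q'')\le(1-\eta)f(Q')+\eta f(Q)-\eta D_f(Q,Q'').
\]
So \eqref{eq:smooth} gives
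\begin{equation}\label{eq:avg}
W(\pi'')-W(\pi)\le(1-\eta)\big(W(\pi')-W(\pi)\big)-\frac\eta{2S}\E\|\nabla f(Q''(v))-\nabla f(Q(v))\|^2.
\end{equation}

\section{Coordinate descent methods}\label{sec:cd}
\subsection{Estimating the mean gradient}
Let $Q,Q'$ be affine maps whose linear parts have norm at most one. Put $G=\E\nabla f(Q(v))$ and $G'=\E\nabla f(Q'(v))$. The next procedure converts an estimate of $G$ into an estimate of $G'$. It samples the coordinates independently, so that \eqref{eq:indep} applies to the noise.

\algbox{\textbf{Algorithm 2} $\mathrm{Est}(Q,Q',\hat G,m)$:
\begin{enumerate}
\item Independently for each $i$, let $d_i$ be the average of $\partial_if(Q'(v))-\partial_if(Q(v))$ over $\lceil mL_i/S\rceil$ fresh samples of $v$.
\item Compute $w=\mathrm{CD}(Q'(0)+\hat G+d)$ and return $\hat G'=\nabla f(w)$.
\end{enumerate}}

\begin{lemma}\label{lem:est}
Let $\Xi=\min\{\E\|\nabla f(Q'(v))-\nabla f(Q(v))\|^2,\ 4S^2\sigma^2\}$. Then
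\[
\|\hat G'-G'\|\le\|\hat G-G\|+\nu
\]
for a random variable $\nu\ge0$ with $\E\nu^2\le10(S\sigma^2+S\Xi/m)$.
\end{lemma}
\begin{proof}
By \eqref{eq:smooth} and \eqref{eq:gauss}, $\E\|\nabla f(Q(v))-\nabla f(Q(0))\|^2\le S^2\sigma^2$, and likewise for $Q'$. So the variances of the coordinates of $\nabla f(Q'(v))-\nabla f(Q(v))$ sum to at most $\Xi$. Thus $\zeta=d-(G'-G)$ has independent centered coordinates, with
\begin{equation}\label{eq:zeta}
\E\|\zeta\|^2\le\Xi,\qquad\sum_iL_i\E\zeta_i^2\le S\Xi/m.
\end{equation}
Write $Q'(v)=u+M'v$. Convexity and \eqref{eq:gauss} give
\[
\E\ip{\nabla f(Q'(v))}{M'v}\le\E f(u+2M'v)-\E f(u+M'v)\le2S\sigma^2.
\]
Averaging the gradient inequality at $Q'(v)$, we obtain
\begin{equation}\label{eq:sub}
f(x)\ge f(u)+\ip{G'}{x-u}-2S\sigma^2\qquad\forall x.
\end{equation}
The point $w^\circ=\prox_f(u+G'+\zeta)$ minimizes $f(w)-\ip{G'}w+\frac12\|w-u-\zeta\|^2$. Compare it with $w=u+\zeta$, and apply \eqref{eq:sub} at $w^\circ$. This gives
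\[
\tfrac12\|\nabla f(w^\circ)-G'\|^2=\tfrac12\|w^\circ-u-\zeta\|^2\le f(u+\zeta)-f(u)-\ip{G'}\zeta+2S\sigma^2.
\]
By \eqref{eq:indep} and \eqref{eq:zeta}, $\E\|\nabla f(w^\circ)-G'\|^2\le S\Xi/m+4S\sigma^2$.

The map $\nabla f\circ\prox_f=I-\prox_f$ is nonexpansive. By \eqref{eq:cd}, $\hat G'$ is its value at a point within distance $\|\hat G-G\|+\sqrt S\sigma$ of $u+G'+\zeta$. So we may take $\nu=\sqrt S\sigma+\|\nabla f(w^\circ)-G'\|$.
\end{proof}

\subsection{Strongly convex case}\label{sec:sc}
We arrange the $N$ steps of a stage in a binary tree, so that estimation errors accumulate only along short chains. The last term of \eqref{eq:avg} pays for the sampling variance. Set $\eta=1/(2\omega)$, and write $Q_\pi$ for the map $Q$ of a state $\pi$.

\algbox{\textbf{Algorithm 3} (one stage):\\
Define $\mathrm{Run}(j,\pi,\hat G)$ recursively:
\begin{enumerate}
\item If $j=0$, let $\pi'=\mathrm{Step}(\pi,\hat G)$.
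\item If $j>0$, compute in turn
\begin{gather*}
\pi_1=\mathrm{Run}(j-1,\pi,\hat G),\qquad\hat G_1=\mathrm{Est}(Q_\pi,Q_{\pi_1},\hat G,2^{j-1}k^3),\\
\pi'=\mathrm{Run}(j-1,\pi_1,\hat G_1).
\end{gather*}
\item Return $(1-\eta)\pi'+\eta\pi$.
\end{enumerate}
Compute $\hat G_0=\mathrm{Est}(Q\equiv w_0,\,Q_{\pi_0},\nabla f(w_0),Nk^3)$ and $\bar\pi=\mathrm{Run}(J,\pi_0,\hat G_0)$.\\
Output the weighted average $(x,w)$ of Lemma~\ref{lem:cert} for $\bar\pi$.}

\noindent The last cut has positive mean weight, so the output is always defined. It satisfies $\|w\|\le2D$.

\begin{lemma}\label{lem:stage}
Algorithm 3 uses $N$ proximal calls and $\mathcal O(\omega N(n+k^3))$ partial derivatives in expectation. Under \eqref{eq:input}, its output satisfies $\cE(x,w)\le\Delta$ with probability at least $1-1/\omega$.
\end{lemma}
\begin{proof}
Number the calls to $\mathrm{Est}$ chronologically by $t=0,\dots,N-1$. Call $t$ has $m=N_tk^3$, where $N_t$ is the number of steps in the call to $\mathrm{Run}$ that receives its output. Note that $\sum_tN_t=N+JN/2\le\omega N$. Let $\nu_t,\Xi_t$ be given by Lemma~\ref{lem:est}.

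The estimate used by a step comes from a chain of at most $J+1\le\omega$ calls to $\mathrm{Est}$, starting from an exact gradient. Call $t$ belongs to $N_t$ such chains. By Cauchy--Schwarz, the squared errors of all the steps sum to at most $\omega\sum_tN_t\nu_t^2$.

Now apply \eqref{eq:avg} at every node of the recursion and Lemma~\ref{lem:step} at every leaf. The resulting factors $(1-\eta)^j$, $j\le J+1$, lie in $[1/2,1]$. Each call $t\ge1$ compares the input and output states of a distinct call to $\mathrm{Run}$. Therefore
\begin{equation}\label{eq:unroll}
W(\bar\pi)\le W(\pi_0)-\frac{N\theta_0\Delta}{256}+16\theta_0\omega\sum_{t\ge0}N_t\nu_t^2-\frac1{8\omega S}\sum_{t\ge1}\Xi_t.
\end{equation}

Put $Y_t=N_tS\sigma^2+\Xi_t/k$ and $Z_t=Y_0+\dots+Y_t$. Both are determined before call $t$ draws its samples. By Lemma~\ref{lem:est}, the conditional mean of $N_t\nu_t^2$ is at most $10Y_t$. Since $Z_0\ge NS\sigma^2$ and $Z_{N-1}\le NS\sigma^2(\omega+4k)$,
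\[
\E\sum_t\frac{N_t\nu_t^2}{Z_t}\le10\,\E\sum_t\frac{Y_t}{Z_t}\le10\big(1+\ln(\omega+4k)\big)\le\omega.
\]
By Markov's inequality, $\sum_tN_t\nu_t^2\le\omega^2Z_{N-1}$ with probability at least $1-1/\omega$. On this event, \eqref{eq:par} shows that the third term on the right of \eqref{eq:unroll} is at most
\[
\frac{4Z_{N-1}}{k\omega^2}\le\frac{8\Delta}{\omega^3}+\frac{16\Delta}{\omega^{10}}+\frac4{\omega^2S}\sum_{t\ge1}\Xi_t.
\]
For $\omega\ge32$ the last sum is absorbed in \eqref{eq:unroll}. Thus $W(\bar\pi)\le\Delta-\omega\Delta/1024<-2\Delta$, and Lemma~\ref{lem:cert} applies.

It remains to count partial derivatives. Sampling uses at most $2\sum_t(N_tk^3+n)\le2N(\omega k^3+n)$ of them. There are also $2N$ calls $\mathrm{CD}(c)$. In $\mathrm{Step}$ we have $\|c\|\le D$. In $\mathrm{Est}$ we have $c=Q'(0)+G'+\zeta+(\hat G-G)$.

Each step moves $Q(0)$ by at most $\sigma$, so $\|Q'(0)\|\le2D+N\sigma$. Also $\|G'\|\le S\|Q'(0)\|+S\sigma$. The last two terms of $c$ are controlled by \eqref{eq:zeta} and Lemma~\ref{lem:est}. Hence $\E\|c\|/\sigma$ is bounded by a polynomial in $k$, $\omega$ and $D/\sqrt\Delta$. By \eqref{eq:cdcost} and Jensen's inequality, each call takes $\mathcal O((n+k^2)\omega)$ partial derivatives in expectation. This count uses no assumption on $x^*$ or on $\cE(x_0,w_0)$.
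\end{proof}

\begin{theorem}\label{th:sc}
Let Assumption~\ref{ass} hold and let $\psi$ be $\mu$-strongly convex, with $0<\mu\le S$. Suppose a point within distance $R$ of $x^*$ is given. For $0<\rho\le R$ and $\delta\in(0,1)$, one can find $x$ with $\|x-x^*\|\le\rho$, with probability at least $1-\delta$, using
\[
\tO\big((S/\mu)^{1/3}\big)\text{ proximal calls and }\ \tO\big((n+S/\mu)(S/\mu)^{1/3}\big)\text{ partial derivatives},
\]
the latter in expectation. Here $\tO$ hides powers of $\ln(2SR/(\mu\rho\delta))$.
\end{theorem}
\begin{proof}
Start from $(0,0)$. Run stages with $\Delta=k^2R^2/2,\,k^2R^2/4,\dots$, until $\Delta\le\mu\rho^2/18$. There are $\mathcal O(\ln(2kR/\rho))$ stages. Take $\omega=C\ln(2kR/\rho)$ with $C$ large. By Lemma~\ref{lem:stage}, the final $x$ satisfies $\|x-x^*\|\le\rho/3$ with probability at least $2/3$.

Repeat this $\mathcal O(\ln(2/\delta))$ times. With probability at least $1-\delta$, more than half of the runs succeed. Return an output that lies within $2\rho/3$ of more than half of the outputs. Such an output then exists, and it is within $\rho$ of $x^*$.
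\end{proof}

\subsection{Convex case}
We now drop strong convexity and the normalization of Section~\ref{sec:model}.

\begin{theorem}\label{th:convex}
Let Assumption~\ref{ass} hold, $\operatorname{dist}(x_0,X^*)\le R$ and $K=SR^2/\epsilon\ge1$. With probability at least $1-\delta$, one can find $x$ with $F(x)-F^*\le\epsilon$ using $\tO(\Phi(K))$ proximal calls and, in expectation, $\tO(n\Phi(K))$ partial derivatives. Here
\[
\Phi(K)=\begin{cases}K^{1/3}&\text{if }K\le n,\\K^{1/2}n^{-1/6}&\text{if }K>n,\end{cases}
\]
and $\tO$ hides powers of $\ln(2K/\delta)$.
\end{theorem}
\begin{proof}
Set
\[
\lambda=\frac S{\min\{K,n\}},\qquad T=\Big\lceil4R\sqrt{\lambda/\epsilon}\Big\rceil,\qquad\rho=\min\Big\{\frac R{T(T+1)},\sqrt{\epsilon/S}\Big\}.
\]
Consider the Moreau envelope $F_\lambda(x)=\min_u\{F(u)+\frac\lambda2\|u-x\|^2\}$ and the map $\mathcal P=\prox_{F/\lambda}$. The gradient $\nabla F_\lambda=\lambda(I-\mathcal P)$ is $\lambda$-Lipschitz. Starting from $y_0=x_0$, compute for $t=1,\dots,T$ points with
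\[
\|x_t-\mathcal P(y_{t-1})\|\le\rho,\qquad y_t=x_t+\tfrac{t-1}{t+2}(x_t-x_{t-1}).
\]
This is the accelerated gradient method for $F_\lambda$, with gradient errors of norm at most $\lambda\rho$. By \cite[Proposition 2]{SLB11},
\[
F_\lambda(x_t)-F^*\le\frac{2\lambda\,(R+t(t+1)\rho)^2}{(t+1)^2}\le\frac{8\lambda R^2}{(t+1)^2}.
\]
In particular, $\|x_t-\mathcal P(x_t)\|\le2R$, and this also holds for $t=0$. Both $\mathcal P$ and $I-\mathcal P$ are nonexpansive. Hence $\|x_{t+1}-x_t\|\le\|y_t-x_t\|+3R$. By induction, $\|y_t-x_t\|\le3tR$, and so $\|y_t-\mathcal P(y_t)\|\le(3T+2)R$.

Each $x_t$ can therefore be computed by Theorem~\ref{th:sc}. We apply it to $f$ and $\psi+\frac\lambda2\|\cdot-y_{t-1}\|^2$, with radius $(3T+2)R$ and failure probability $\delta/(T+1)$. A proximal call to this regularized function is one proximal call to $\psi$.

One more application gives $\tilde x$ within $\rho$ of $\mathcal P(x_T)$. By \eqref{eq:fb},
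\[
F(\mathcal B(\tilde x))\le F(\mathcal P(x_T))+\epsilon/2\le F_\lambda(x_T)+\epsilon/2\le F^*+\epsilon.
\]
The counts follow from $T(S/\lambda)^{1/3}=\mathcal O(\Phi(K))$ and $S/\lambda\le n$.
\end{proof}

By Markov's inequality, truncating the run gives the same cost bound in the worst case, with success probability $2/3$.

\subsection{$q$-growth case}
\begin{corollary}\label{cor:growth}
Let Assumption~\ref{ass} hold and $F(x_0)-F^*\le\Delta_0$. Suppose that $F(x)-F^*\ge\frac\kappa q\operatorname{dist}(x,X^*)^q$ whenever $F(x)-F^*\le\Delta_0$, where $\Delta_0$, $\kappa>0$ and $q\in[1,2]$ are known. Put
\[
K_0=\max\{1,\ 2S(q\Delta_0/\kappa)^{2/q}/\Delta_0\}.
\]
Then accuracy $\epsilon<\Delta_0$ is reached with probability at least $1-\delta$ at expected cost $\tO(n\Phi(K_0))$, where $\tO$ hides powers of $\ln(2K_0\Delta_0/(\epsilon\delta))$. In particular, if $q=2$ and $L_i\le\kappa$ for all $i$, the cost is $\tO(n^{4/3})$.
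\end{corollary}
\begin{proof}
A point with gap at most $\Delta\le\Delta_0$ is within distance $(q\Delta/\kappa)^{1/q}\le\sqrt{K_0\Delta/(2S)}$ of $X^*$. So Theorem~\ref{th:convex}, with $K=K_0$, halves the bound on the gap. Repeat $\lceil\log_2(\Delta_0/\epsilon)\rceil$ times and take a union bound. For $q=2$, $K_0=\max\{1,4S/\kappa\}$.
\end{proof}

\section{Lower bounds}\label{sec:low}
Let $\mathcal C(n,S,R)$ be the class of problems that satisfy Assumption~\ref{ass} with $L_i=S/n$ and have a minimizer of norm at most $R$. A randomized method \emph{solves} this class if, on each instance, it outputs $x$ with $F(x)-F^*\le\epsilon$ with probability at least $2/3$. No linear span assumption is made.

\subsection{Arbitrary methods}
\begin{theorem}\label{th:lowprox}
Let $m=\lfloor\min\{n/2,\ K^{1/3}/44\}\rfloor\ge3$. Every method that solves $\mathcal C(n,S,R)$ makes at least $(m-1)/2$ proximal calls in the worst case. This holds even if $f$ is a known quadratic and $\psi$ is the indicator of an affine subspace.
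\end{theorem}
\begin{proof}
Let $E\in\R^{2m\times n}$ have as rows the normalized indicators of $2m$ disjoint groups of $\lfloor n/(2m)\rfloor\ge n/(4m)$ coordinates. Write $Ex=(u,w)$ with $u,w\in\R^m$. Let $b=Re_1/(10\sqrt m)$ and let $U$ be a Haar distributed orthogonal $m\times m$ matrix. Define
\[
f(x)=\frac S{8m}\|u-w\|^2,\qquad\psi=\text{the indicator of }\{x:w=Uu+b\}.
\]
The coordinate constants of $f$ are at most $S/n$. The projection onto the feasible set replaces $(u,w)$ by $(u+U^Tr/2,\,w-r/2)$, where $r=w-Uu-b$. So a proximal call takes two products with $U$ or $U^T$.

Suppose a method makes at most $T<(m-1)/2$ calls on the class. On other instances, stop it if it asks for more. Let $\mathcal A$ be the event that it outputs a feasible point with $f\le\epsilon$. One more product tests feasibility, so $\mathcal A$ is determined by at most $2T+1<m$ products.

By induction on the products, the conditional law of $U$ given the answers is uniform on the orthogonal matrices consistent with them. The answers prescribe $U$ only on a proper subspace. So this law is invariant under right multiplication by a reflection that fixes the subspace. Hence $\mathcal A$ is independent of $\det(-U)$.

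If $\det(-U)=-1$, then $U$ has a unit fixed vector. Choose one, $z$, uniformly. By conjugation invariance, $z$ is uniform on the sphere. The density of $z_1$ is at most $\sqrt{m/(2\pi)}$, so $|z_1|>1/(10\sqrt m)$ with probability at least $0.9$. Every feasible point has $\ip z{u-w}=-\ip zb$. On this event, it therefore has
\[
f>\frac{SR^2}{8\cdot10^4\,m^3}\ge\epsilon.
\]
Thus $\Prb[\mathcal A]\le0.1$.

If $\det(-U)=1$, choose $z$ in the same way for the matrix $(I-2e_1e_1^T)U$. Then $z-Uz=2z_1e_1$, so $u^*=\|b\|z/(2z_1)$ satisfies $u^*=Uu^*+b$. The point $E^T(u^*,u^*)$ is feasible and has $f=0$. Its norm is at most $R$ with probability at least $0.9$. Hence $\Prb[\mathcal A]\ge0.9\cdot\frac23$, a contradiction.
\end{proof}

\subsection{Full gradient methods}
\begin{theorem}\label{th:lowgrad}
Let $m=\lfloor\min\{\sqrt{K/1440},\ n/(32\ln n)\}\rfloor\ge100$. Every method that solves $\mathcal C(n,S,R)$ and accesses $f$ only through the oracle $x\mapsto(f(x),\nabla f(x))$ makes more than $m/(8\ln m)$ such calls in the worst case. This holds even if $\psi$ is the indicator of a known ball.
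\end{theorem}
\begin{proof}
After rescaling, and decreasing $S$ if needed, it suffices to treat $S=15m$, $R^2=48m$ and $\epsilon=1/2$. Let $\psi$ be the indicator of $\{\|x\|\le R\}$.

Let $\mathsf U$ be the uniform law on $\{\pm n^{-1/2}\}^n\times[0,1]$. Let $(a_j,b_j)$ be the points of a Poisson process with intensity $m\mathsf U$. With $\gamma=(\ln m)/m$ and $s=1+1/\ln(2m)$, define the Nesterov smoothing
\[
f(x)=\max_{p\ge0,\ \sum_jp_j=1}\Big\{\sum_jp_j\big(\ip{a_j}x-b_j\big)-\frac\gamma2\|p\|_{\ell_s}^2\Big\}.
\]
If there are no points, put $f=0$.

By Chebyshev's inequality, there are at most $2m$ points, except with probability $1/m$. In that case $\|\cdot\|_{\ell_1}\le e\|\cdot\|_{\ell_s}$, so $\frac12\|p\|_{\ell_s}^2$ is $(s-1)e^{-2}$-strongly convex in $\ell_1$. Applying \cite[Theorem 1]{Nes05} along coordinate lines, the coordinate constants are at most $e^2\ln(2m)/(n\gamma)\le15m/n$.

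Given at most $2m$ points, Hoeffding's inequality shows that $|\sum_{i\ne j}\ip{a_i}{a_j}|\le1/2$ for all $j$, except with probability $4me^{-n/(16m)}\le4/m$. Then $x^\circ=-4\sum_ja_j$ satisfies $\|x^\circ\|^2\le48m$ and $\ip{a_j}{x^\circ}\le-2$ for all $j$. So $F^*\le-2$, provided that there is at least one point.

On the simplex, the partial derivatives of $\frac12\|p\|_{\ell_s}^2$ lie in $[0,1]$. So the maximizing $p$ is supported on points whose value $Y=\ip ax-b$ is within $\gamma$ of the largest. These points determine $f(x)$ and $\nabla f(x)$.

Fix the randomness of a method that makes $T\le m/(8\ln m)$ calls. We reveal the process gradually, keeping an unexplored region $\mathcal R$ that is initially the whole space. At a query $x$, choose $t$ with $\mathsf U(\mathcal R\cap\{Y\ge t\})=\gamma$. Reveal all points of $\mathcal R\cap\{Y\ge t-\gamma\}$, and remove this set from $\mathcal R$. Answer the query using only the revealed points.

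Under $\mathsf U$, the variable $Y$ has density at most one. So $t$ exists, and each query removes mass at most $2\gamma$. The total mass removed is at most $1/4$.

Given the past, the process on $\mathcal R$ is still Poisson with intensity $m\mathsf U$. Hence $\mathcal R\cap\{Y\ge t\}$ contains a point, except with probability $e^{-m\gamma}=1/m$. When it does, all points within $\gamma$ of the largest value have been revealed, and the answer is correct.

For the output $\hat x$, the set $\mathcal R\cap\{\ip a{\hat x}\ge0\}$ has mass at least $1/4$. It contains a point, except with probability $e^{-m/4}$, and then $F(\hat x)\ge-1-\gamma/2>-3/2$.

The exceptional probabilities add up to at most $(5+T)/m+e^{-m/4}<0.1$. So, with probability above $0.9$, the instance belongs to the class and the method fails. Averaging over the randomness of the method completes the proof.
\end{proof}

\subsection{Quadratic growth}
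\begin{corollary}
Consider problems with $2$-growth constant $\kappa$ and $L_i\le\kappa$, and let $n$ be large. Reducing a given bound $\Delta_0$ on the gap to $\Delta_0/n$, with probability $2/3$, has worst-case cost $\Omega(n^{4/3})$. For full gradient methods the cost is $\Omega(n^{3/2}/\ln n)$.
\end{corollary}
\begin{proof}
Take $K=n$, and add $\frac\kappa2\|x\|^2$ to $\psi$ in $\mathcal C(n,S,R)$, with $\kappa=\epsilon/R^2=S/n$. The new objective is $\kappa$-strongly convex, and its minimizer has norm at most $R$. By \eqref{eq:fb}, one forward-backward step from $0$ gives a gap of at most $\Delta_0=SR^2/2$. A point with gap at most $\Delta_0/n=\epsilon/2$ is an $\epsilon$-solution of the original problem. Now apply Theorems~\ref{th:lowprox} and~\ref{th:lowgrad}.
\end{proof}

\section{Conclusions}
For general convex $\psi$, partial derivatives give a polynomial gain in worst-case oracle cost over full gradients when $K\le n^2$. This holds even though each proximal call is charged as much as a gradient. For $K\le n$ the optimal cost is $nK^{1/3}$ up to logarithms. For well-conditioned problems, nonseparability raises the optimal cost from $n$ to $n^{4/3}$, again up to logarithms.

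For $K$ much larger than $n$, our upper and lower bounds do not match. The method also has large logarithmic factors and evaluates partial derivatives at many different dense points, so we make no claim about running time.

\appendix
\section{Appendix}
\noindent\textbf{Proof of Lemma~\ref{lem:1d}:} The expression
\[
\E\varphi(\tau+(1-2\tau^2)s)-\E\varphi(s)-\tau\E\varphi'(s)
\]
is linear in $\varphi$ and vanishes on affine functions. Up to an affine function, $\varphi$ is the integral against $\varphi''(dc)$ of $(s-c)_+$ for $c>0$ and of $(c-s)_+$ for $c\le0$. So the expression equals $\int g(c)\,\varphi''(dc)$, where $g(c)$ is its value for $(s-c)_+$.

Let $p$ be the standard normal density. The function $\E(t+\varsigma s-c)_+$ has derivative $p((c-t)/\varsigma)$ in $\varsigma$. At $\varsigma=1$, its second derivative in $t$ is $p(c-t)$. Hence
\[
g(c)=\int_0^\tau(\tau-t)\,p(c-t)\,dt-\int_{1-2\tau^2}^1p\Big(\frac{c-\tau}\varsigma\Big)d\varsigma.
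\]
Suppose $|c|\le\omega$, so that $|c|\tau\le1/4$ and $\tau\le1/8$. In the first integral, $p(c-t)\le e^{1/4}p(c)$. In the second,
\[
(c-\tau)^2/\varsigma^2\le(c^2+\tfrac12+\tau^2)(1+5\tau^2)\le c^2+1.
\]
Thus $g(c)\le\tau^2p(c)\big(\frac12e^{1/4}-2e^{-1/2}\big)\le0$.

For $|c|>\omega$ we have $g(c)\le\frac12\tau^2p(|c|-\frac18)$. Summing over unit intervals on both sides,
\[
\int g(c)\,\varphi''(dc)\le\tau^2\Gamma\sum_{j\ge0}p\big(\omega+j-\tfrac18\big)\le\tau^2\Gamma e^{-\omega^2/4}.\qquad\qed
\]

\end{document}
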